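# A short proof of Penot's second order multiplier rule in mathematical programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penot (1994) obtained a second order necessary condition, expressed through compound tangent sets, for minimizing $j(x)$ subject to $x\in B$, $k(x)\in C$, where $B$, $C$ are closed convex sets in Banach spaces and $j$, $k$ are twice differentiable at the solution. He assumed an error bound for the constraints (metric regularity in his terminology) and a surjectivity condition on their linearization. We prove his theorem with one penalized inequality and one separation from an open convex cone. The proof keeps the error bound but uses neither the surjectivity condition nor completeness. It also bounds the multiplier and, without a minimax theorem, gives a single multiplier for any convex set of compound tangent vectors.

*Keywords:* Compound tangent sets; Exact penalization; Mathematical programming; Metric subregularity; Multipliers; Second order conditions

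---

When constraints are not polyhedral, second order optimality conditions have to account for their curvature. Kawasaki [12] and Cominetti [5] did so with second order tangent sets. Penot [16], building on work of Ioffe [10], introduced compound tangent sets and obtained a sharper necessary condition, whose strict form is sufficient in finite dimensions. It concerns the problem

$$(\mathscr M)\qquad \text{minimize } j(x)\quad\text{subject to } x\in F:=B\cap k^{-1}(C),$$

where $B\subset X$ and $C\subset Z$ are convex and $j:X\to\mathbb R$, $k:X\to Z$ are twice differentiable at a local solution $a$. This condition is Theorem 3.5 of [16]. It is proved there for closed sets in Banach spaces, under the error bound (2) below and the condition on tangent cones

$$(\mathrm R)\qquad k'(a)B'(a)-C'(k(a))=Z .$$

The proof in [16] passes from a second order Fermat's rule to an inequality on the solutions of a linearized system. It then homogenizes the system and applies a Farkas lemma in Banach spaces. That lemma, quoted from the literature, rests on a generalized open mapping theorem (see [19]), and it is the reason for assuming (R). To get one multiplier for a convex family of tangent vectors, weak\* compactness and a minimax theorem are used as well.

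Our observation is that the error bound, which is assumed anyway, makes these tools unnecessary. We do not ask that the linearized system be satisfied, and we keep the norm of its residual as a penalty term. The resulting inequality says that a certain convex set misses an explicit *open* convex cone. A separating functional, once normalized, is the multiplier. The complete proof consists of Lemma 2.1 and Theorem 3.1, and the only result it quotes is the Hahn–Banach theorem.

The ingredients have a history. Moving a sequence by convex combinations and then restoring feasibility is the method of [16, Lemma 3.2]; see also [5]. Penalization by a distance is due to Clarke [4] and Ioffe [9], and was developed for first and second order conditions in [2,3,11], among other works. For first order conditions in normed spaces, Mohammadi and Mordukhovich [14, Theorem 7.3] obtained from the error bound alone a multiplier with the same kind of norm estimate as ours. Second order conditions under an error bound appear in [8,15], and the estimate in [8, Proposition 5] is a close relative of our lemma. Those two papers work in finite dimensions with parabolic tangent sets. A general second order theory in Banach spaces, including degenerate constraints, is due to Gfrerer [6,7]. Our contribution is the short route to Penot's theorem in its full generality.

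Section 1 recalls the definitions and Section 2 proves the penalized inequality. Section 3 contains the main theorem and, for completeness, the matching sufficient condition. Section 4 deduces the necessary condition of [16] for composite functions.

## 1. Compound tangent sets and metric regularity

Throughout, $X$ and $Z$ are real normed spaces, $B$ and $C$ are convex, and $a\in F$. Given a sequence $t_n\to0_+$, we write $\varepsilon_n:=\tfrac12t_n^2$.

We assume that $j$ and $k$ are twice differentiable at $a$ in the weak sense of [16]. This means that for $\varphi=j$ and $\varphi=k$ there are a continuous linear map $\varphi'(a)$ and a continuous bilinear map $\varphi''(a)$ such that

$$\varphi(x_n)=\varphi(a)+\varphi'(a)(x_n-a)+\varepsilon_n\,\varphi''(a)vv+o(\varepsilon_n)\tag{1}$$

whenever $v\in X$, $t_n\to0_+$ and $x_n=a+t_nv+o(t_n)$. No continuity is required at points other than $a$.

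The tangent cone $B'(a)$ is the closure of $\mathbb R_+(B-a)$. The normal cone $N(B,a)$ is the set of $x^*\in X^*$ which are nonpositive on $B-a$. The same notation is used for $C$. To $z^*\in Z^*$ we associate the Lagrangian $l:=j+z^*\circ k$. The set of multipliers and the critical cone are

$$L(a):=\{z^*\in N(C,k(a)):\ -l'(a)\in N(B,a)\},$$

$$K(a):=\{v\in B'(a):\ k'(a)v\in C'(k(a)),\ j'(a)v=0\}.$$

The next two definitions are those of [16, Section 3].

**1.1 Definition.** For $v\in X$, the *compound tangent set* $S_{v,B}$ consists of the pairs $(z,r)\in Z\times\mathbb R$ for which there are sequences $t_n\to0_+$ and $(v_n,z_n,r_n)\to(v,z,r)$ with

$$a+t_nv_n\in B,\qquad k(a)+t_nk'(a)v_n+\varepsilon_nz_n\in C,\qquad t_nj'(a)v_n+\varepsilon_nr_n\le0 .$$

**1.2 Definition.** The map $k$ is *metrically regular* at $a$ with respect to $B$ and $C$, with constant $c>0$, if

$$d(x,F)\le c\,d(k(x),C)\qquad\text{for all }x\in B\text{ near }a.\tag{2}$$

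This property is now usually called metric subregularity.

## 2. A penalized second order Fermat's rule

We take our variations in the convex cone

$$P:=\{\lambda\,(b-a,\ q-k(a)):\ \lambda\ge0,\ b\in B,\ q\in C\}\subset X\times Z .$$

**2.1 Lemma.** *Let $a$ be a local solution of $(\mathscr M)$ at which (2) holds, and let $\kappa:=c\|j'(a)\|$. Given $v\in X$, $(z,r)\in S_{v,B}$ and $(u,w)\in P$, set*

$$y:=k''(a)vv-z+k'(a)u-w,\qquad s:=j''(a)vv-r+j'(a)u.\tag{3}$$

*Then $s+\kappa\|y\|\ge0$.*

**Proof.** Take sequences as in Definition 1.1, and put

$$x_n:=a+t_nv_n\in B,\qquad q_n:=k(a)+k'(a)(x_n-a)+\varepsilon_nz_n\in C.$$

Write $(u,w)=\lambda(b-a,q-k(a))$ as in the definition of $P$. Since $x_n\to a$, $q_n\to k(a)$ and $\lambda\varepsilon_n\le1$ for large $n$, convexity gives

$$\begin{aligned}
x_n'&:=x_n+\lambda\varepsilon_n(b-x_n)=x_n+\varepsilon_nu+o(\varepsilon_n)\in B,\\
q_n'&:=q_n+\lambda\varepsilon_n(q-q_n)=q_n+\varepsilon_nw+o(\varepsilon_n)\in C.
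\end{aligned}$$

By (1), $k(x_n')-q_n'=\varepsilon_ny+o(\varepsilon_n)$. Hence (2) provides points $a_n\in F$ with

$$\|a_n-x_n'\|\le c\,\varepsilon_n\|y\|+o(\varepsilon_n).$$

In particular $a_n=a+t_nv+o(t_n)$, so (1) applies to $(a_n)$. Recall that $j'(a)(x_n-a)\le-\varepsilon_nr_n$. For large $n$ we obtain

$$\begin{aligned}
0\le j(a_n)-j(a)&=j'(a)\big[(x_n-a)+(x_n'-x_n)+(a_n-x_n')\big]+\varepsilon_nj''(a)vv+o(\varepsilon_n)\\
&\le\varepsilon_n\big[-r+j'(a)u+\kappa\|y\|+j''(a)vv\big]+o(\varepsilon_n).
\end{aligned}$$

Divide by $\varepsilon_n$ and let $n\to\infty$. □

Lemma 3.2 of [16] corresponds to the case $y=0$. Allowing $y\ne0$ adds no work, and it is what makes the cone in the next proof open.

## 3. Mathematical programming under metric regularity alone

We use the Hahn–Banach theorem in the following form [18, Theorem 3.4(a)]. If $\Omega$ and $G$ are disjoint nonempty convex subsets of a real normed space and $\Omega$ is open, then there are a continuous linear functional $\Lambda$ and a number $\gamma$ with $\Lambda<\gamma$ on $\Omega$ and $\Lambda\ge\gamma$ on $G$.

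**3.1 Theorem.** *Let $X$, $Z$ be normed spaces, let $B$, $C$ be convex, and let $j$, $k$ be twice differentiable at a local solution $a$ of $(\mathscr M)$. Suppose that (2) holds. Then $L(a)$ is nonempty. Moreover, for each $v\in X$ and each convex subset $H$ of $S_{v,B}$ there is $z^*\in L(a)$ such that $\|z^*\|\le c\|j'(a)\|$ and, with $l=j+z^*\circ k$,*

$$l''(a)vv\ge r+\langle z^*,z\rangle\qquad\text{for all }(z,r)\in H.\tag{4}$$

**Proof.** It suffices to treat nonempty $H$, because the admissible choice $v=0$, $H=\{(0,0)\}$ then supplies an element of $L(a)$ with the stated bound.

Let $G$ be the set of pairs $(y,s)$ given by (3) as $(z,r)$ ranges over $H$ and $(u,w)$ over $P$. It is convex, being an affine image of $H\times P$. By Lemma 2.1 it does not meet the open convex cone

$$\Omega:=\{(y,s)\in Z\times\mathbb R:\ s+\kappa\|y\|<0\}.$$

Let $\Lambda$ separate these sets as above. Since $\Omega$ is a cone, $\Lambda\le0$ on $\Omega$ and $\Lambda\ge0$ on $G$. Since $\Lambda\neq0$ and $(0,-1)$ is interior to $\Omega$, we have $\Lambda(0,-1)<0$. After scaling, $\Lambda(y,s)=s+\langle z^*,y\rangle$ for some $z^*\in Z^*$. The points $(y,-\kappa\|y\|)$ lie in the closure of $\Omega$, so $\|z^*\|\le\kappa$.

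The inequality $\Lambda\ge0$ on $G$ reads

$$\big[l''(a)vv-r-\langle z^*,z\rangle\big]+\big[l'(a)u-\langle z^*,w\rangle\big]\ge0\qquad\text{for }(z,r)\in H,\ (u,w)\in P.$$

Taking $(u,w)=(0,0)$ gives (4). The second bracket is linear and bounded below on the cone $P$, hence nonnegative there. Evaluating it at $(b-a,0)$ for $b\in B$ and at $(0,q-k(a))$ for $q\in C$ gives $-l'(a)\in N(B,a)$ and $z^*\in N(C,k(a))$. □

Theorem 3.5 of [16] follows on taking $v\in K(a)$ and $H=\{(z,r)\}$. General $H$ gives the first conclusion of [16, Corollary 3.6] under (2) alone. The second conclusion of that corollary follows by the substitution used there, which we recall.

**3.2 Corollary.** *Under the assumptions of Theorem 3.1, let $v\in K(a)$. Let $T\subset X\times Z$ be a convex set such that each $(p,z)\in T$ admits sequences $t_n\to0_+$ and $(p_n,z_n)\to(p,z)$ with*

$$a+t_nv+\varepsilon_np_n\in B,\qquad k(a)+t_nk'(a)v+\varepsilon_nz_n\in C.$$

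*Then some $z^*\in L(a)$ satisfies $l''(a)vv\ge\langle z^*,z\rangle-l'(a)p$ for all $(p,z)\in T$.*

**Proof.** The triples $(v+\frac12t_np_n,\ z_n-k'(a)p_n,\ -j'(a)p_n)$ satisfy the conditions of Definition 1.1. So the convex set $H:=\{(z-k'(a)p,\,-j'(a)p):(p,z)\in T\}$ lies in $S_{v,B}$, and (4) is the required inequality. □

The next example shows that Theorem 3.1 covers problems for which (R) fails, and that its bound on the multiplier cannot be lowered.

**3.3 Example.** Let $X=Z=\mathbb R^2$ with the Euclidean norm, $B=X$, $C=-\mathbb R^2_+$, $a=0$, and for $\beta\in\mathbb R$ let

$$j(x)=x_2-\beta x_1^2,\qquad k(x)=(x_2-x_1^2,\ x_1^2-x_2).$$

The feasible set is the parabola $x_2=x_1^2$. Since $d(x,F)\le|x_2-x_1^2|=d(k(x),C)$, condition (2) holds with $c=1$. The left side of (R) is the half-plane $z_1+z_2\ge0$. It is not a subspace, so the weakened form of (R) in the remark after [16, Theorem 3.5] fails too.

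Here $L(a)=\{(\mu,\mu+1):\mu\ge0\}$, and the least norm of a multiplier is $1=c\|j'(a)\|$. For $v=(1,0)$ the origin belongs to $S_{v,B}$, and (4) becomes $2-2\beta\ge0$. This is exactly the condition for $a$ to be a local solution.

We now recall the companion sufficient condition [16, Theorem 3.7], with the necessary restriction to $v\neq0$ made explicit. Its proof is Penot's and is already elementary.

**3.4 Theorem.** *In the setting of Section 1, let $X$ be finite dimensional and $L(a)$ nonempty. Suppose that for each $v\in K(a)\setminus\{0\}$ and each $(z,r)\in S_{v,B}$ some $z^*\in L(a)$ satisfies $l''(a)vv>r+\langle z^*,z\rangle$. Then $a$ is a strict local solution of $(\mathscr M)$.*

**Proof.** Otherwise, by compactness of the unit sphere, there are feasible points $a_n=a+t_nv_n$ with $t_n\to0_+$, $v_n\to v$, $\|v\|=1$ and $j(a_n)\le j(a)$. Then $v\in B'(a)$, $k'(a)v\in C'(k(a))$ and $j'(a)v\le0$. Any $z^*\in L(a)$ gives $j'(a)v\ge-\langle z^*,k'(a)v\rangle\ge0$, so $v\in K(a)$. By (1), the pair $(z,r):=(k''(a)vv,\,j''(a)vv)$ belongs to $S_{v,B}$. For this pair $l''(a)vv=r+\langle z^*,z\rangle$ for every $z^*$, contrary to the hypothesis. □

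## 4. Application to composite minimization

Let $X$, $Y$ be Banach spaces, $D\subset X$ closed and convex, $h:X\to Y$ of class $C^2$, and $g:Y\to\mathbb R\cup\{+\infty\}$ proper, convex and lower semicontinuous. Consider

$$(\mathscr C)\qquad\text{minimize } g(h(x))\quad\text{subject to }x\in D .$$

Given $\bar x\in D$ with $\bar y:=h(\bar x)\in\operatorname{dom}g$, put

$$M_D(\bar x):=\{y^*\in\partial g(\bar y):\ -y^*\circ h'(\bar x)\in N(D,\bar x)\},$$

$$m(v,y):=\liminf_{\substack{(t,u,z)\to(0_+,v,y)\\ \bar x+tu\in D}}2t^{-2}\big[g(\bar y+th'(\bar x)u+\tfrac12t^2z)-g(\bar y)\big].$$

Theorem 4.1 of [16] assumes an algebraic qualification condition instead of an error bound. To pass from the first to the second we use, as [16] does, Robinson's stability theorem ([17]; see also [5] and [1, Section 2.3]). It states that (2) holds for some $c$ if $X$, $Z$ are Banach spaces, $B$, $C$ are closed and convex, $k$ is of class $C^1$ near $a$, and

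$$k'(a)\,\mathbb R_+(B-a)-\mathbb R_+(C-k(a))=Z.\tag{5}$$

This theorem played no part in Sections 1–3.

**4.1 Theorem.** *With these data, let $\bar x$ be a local solution of $(\mathscr C)$ and suppose that*

$$\mathbb R_+(\operatorname{dom}g-\bar y)-h'(\bar x)\,\mathbb R_+(D-\bar x)=Y.$$

*Then $M_D(\bar x)$ is nonempty, and for each $v\in D'(\bar x)$ and $y\in Y$ there is $y^*\in M_D(\bar x)$ with*

$$\langle y^*,h''(\bar x)vv-y\rangle+m(v,y)\ge0.$$

**Proof.** The point $a:=(\bar x,g(\bar y))$ is a local solution of $(\mathscr M)$ for

$$B=D\times\mathbb R,\qquad C=\operatorname{epi}g,\qquad j(x,s)=s,\qquad k(x,s)=(h(x),s).$$

The hypothesis gives (5), hence (2). If $(y^*,\alpha)\in L(a)$, the condition $-l'(a)\in N(D,\bar x)\times\{0\}$ forces $\alpha=-1$ and $-y^*\circ h'(\bar x)\in N(D,\bar x)$. Normality to $\operatorname{epi}g$ then gives $y^*\in\partial g(\bar y)$, so $y^*\in M_D(\bar x)$.

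By the definition of $m$, the convex set

$$H:=\{((y,\rho),0):\ \rho\in\mathbb R,\ \rho>m(v,y)\},$$

which may be empty, lies in $S_{(v,0),B}$: use directions of the form $(v_n,0)$ in Definition 1.1. Theorem 3.1 yields $y^*\in M_D(\bar x)$ such that $\langle y^*,h''(\bar x)vv\rangle\ge\langle y^*,y\rangle-\rho$ for every real $\rho>m(v,y)$. Taking the infimum over these $\rho$ completes the proof. □
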